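# CONFORMAL AMBIGUITY SETS WITHOUT CONCENTRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal calibration of a Wasserstein ambiguity set is indirect: the distance to the true conditional distribution is seen only through a noisy, upward-biased estimate. The existing remedy adds a concentration correction, which needs many independent outcomes per context and does not shrink as more contexts are observed. We ask whether the upward bias alone suffices for coverage, and show that it does. Given $N$ i.i.d. scores bounded above by $B$, the average of $B$ and the $k$ largest scores upper-bounds the *conditional mean* of a new score with probability at least $1-k/(N+1)$. This constant is sharp for every $k$ and $N$, and it is the constant of ordinary conformal prediction with noiseless scores. The resulting Wasserstein ambiguity sets have finite-sample coverage with a single outcome per context, or with arbitrarily dependent outcomes. In that setting, no valid radius converges to a smaller deterministic limit, and our $O(1/N)$ correction has the optimal order.

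## 1 INTRODUCTION

Distributionally robust optimization (DRO) protects a decision against errors in a learned conditional distribution $P_\theta(\cdot\mid x)$ by optimizing over a ball around it. The protection is meaningful when the ball contains the true law $P_\star(\cdot\mid x)$. Split conformal calibration would supply a suitable radius if the distances between these two laws were observed on held-out contexts. In practice, only samples are observed.

Distributionally robust decision-focused learning (DRDFL; Anonymous, 2026) bridges this gap in two steps. First, the distance between empirical measures exceeds the true distance *in expectation*. Second, it *concentrates* around its expectation. The first step is a convexity argument and is essentially free. The second requires $S$ conditionally independent outcomes at every context, spends part of the error budget, and adds a term of order $S^{-1/2}$ to the radius. Many datasets have $S=1$, and repeated outcomes such as intraday returns are typically dependent.

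We ask what can be certified from the first step alone. The conformal quantile does not work, since its coverage can tend to zero even for unbiased scores (Section 5). A small change repairs it. Instead of *selecting* the $k$-th largest score, we *average* the $k$ largest scores together with one copy of their upper bound. The index $k$ and the coverage level stay the same.

Our contributions are as follows.

(i) **A sharp conformal inequality.** The averaged radius misses the conditional mean of a new score with probability at most $k/(N+1)$, and this is exactly the worst case (Section 3.1).

(ii) **Ambiguity sets without concentration.** We obtain coverage for Wasserstein balls for every $S\ge1$ and under any dependence within a context (Section 3.2).

(iii) **Optimality.** The radius converges to the conditional value-at-risk (CVaR) of the scores. We prove matching lower bounds for this limit and for the order of the finite-sample correction (Section 3.3).

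(iv) **Decision guarantees.** We certify conditional expected task losses (Section 4). On every sample, our radius is no larger than any radius from the standard Markov argument, even if that argument is tuned in hindsight (Section 5).

### 1.1 Related Work

**Conformal ambiguity sets.** Patel et al. (2024) calibrate Wasserstein balls using samples from a reference distribution. DRDFL corrects for entropic and sampling errors, and our Lemma 3.1 is its averaging step. Zhang & Zhu (2026), building on Zheng et al. (2026), cover a latent law from one outcome per context. They apply Markov's inequality to the mass that the law places outside conformal regions, which yields a moment-type set with a geometry of its own. We keep the given Wasserstein geometry and have no weights to tune.

**Conditional means and risk control.** Barber (2020) constructs asymptotically shortest distribution-free intervals for the conditional mean of a binary response, using binning, concentration and randomization. Conformal risk control (Angelopoulos et al., 2024) pads an empirical mean with an upper bound. Its CVaR version (Yeh et al., 2025) is closest to our formula, but it bounds the risk of a test loss and needs a tail threshold chosen independently of the calibration data. Our threshold is an order statistic of those data, and our guarantee concerns coverage of an unobserved quantity.

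**Inequalities under mean constraints.** When the score law is known, it is classical that a conditional mean exceeds the upper-$\tau$ CVaR with probability at most $\tau$ (Blackwell & Dubins, 1963; Meilijson & Nádas, 1979). Our theorem is a finite-sample counterpart for an unknown law. The recent proofs of Feige's and Samuels' conjectures (Fu et al., 2026; Nie & Wei, 2026; Ling, 2026) compare a full sum with a threshold under fixed means. Here the sum is trimmed, and the means are random and unobserved. Our proof borrows the "bi-pooling" structure of extreme mean-preserving contractions from information design (Kleiner et al., 2021; Arieli et al., 2023). It also uses symmetric products as in the merging of independent e-values (Vovk & Wang, 2021).

## 2 PROBLEM STATEMENT

The predictor $P_\theta$ is frozen. Indices $1,\dots,N$ denote calibration points and index $0$ denotes the test point. Each point has a feature $x_i$ and a real score $s_i$. We want an upper bound on an unobserved target $L(x_0)$.

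**Assumption 2.1 (Independent data points).** The pairs $(x_i,s_i)$, $i=0,\dots,N$, are i.i.d.

**Assumption 2.2 (Upward bias).** The score is integrable, $s_i\le B$ for a known constant $B$, and $L(x_i)\le\mathbb E[s_i\mid x_i]$ almost surely.

Our main example is
$$L(x)=W_p^p\big(P_\star(\cdot\mid x),P_\theta(\cdot\mid x)\big),\qquad p\ge1.$$
Here $L(x_0)\le\rho$ says that the true law belongs to
$$\mathcal U_\theta(x_0;\rho):=\{Q:W_p^p(Q,P_\theta(\cdot\mid x_0))\le\rho\}.$$
We observe the empirical measure $\widehat P_{\star,i}$ of $S$ outcomes in $\mathbb R^{n_c}$ and the empirical measure $\widehat P_{\theta,i}$ of $M$ generated particles.

**Assumption 2.3 (Wasserstein model).** The tuples of feature, outcomes and particles are i.i.d. across $i$. Given $x_i$, each outcome has law $P_\star(\cdot\mid x_i)$ and each particle has law $P_\theta(\cdot\mid x_i)$. The union of the two supports has diameter at most $D$, and we set $B:=D^p$.

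Nothing is assumed about the dependence among the outcomes at one context.

## 3 CONFORMAL CALIBRATION WITH UPWARD-BIASED SCORES

Sort the calibration scores as $s_{[1]}\ge\dots\ge s_{[N]}$. For $0\le k\le N$, define the *tail-mean radius*
$$\rho_k:=\frac{B+s_{[1]}+\dots+s_{[k]}}{k+1}.\tag{1}$$

### 3.1 Coverage guarantee for a conditional mean

**Theorem 3.1 (Sharp marginal coverage).** *Under Assumptions 2.1 and 2.2,*
$$\mathbb P\big(L(x_0)>\rho_k\big)\le\frac{k}{N+1}.\tag{2}$$
*For every $k$ and $N$, the supremum of the left-hand side over all such models equals $k/(N+1)$.*

The proof is in Appendix A. It fixes the score law and considers a least favorable law for the conditional mean. Either that law splits the problem into two smaller ones, whose bounds add up exactly, or it has at most two atoms. The latter case is settled by a moment inequality of order $N+1-k$.

The worst case is already approached by noiseless scores. Thus no unbiased noise that respects the bound $B$, however skewed, increases the worst-case miscoverage of (1).

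**Remark 3.1 (Role of independence).** Exchangeability cannot replace Assumption 2.1. Let all scores equal one common variable, independent of the features, which is $B>0$ with probability $2/(k+1)$ and $0$ otherwise. For $k\ge1$, the radius then misses $L=2B/(k+1)$ with probability $1-2/(k+1)$, whatever the value of $N$.

**Remark 3.2 (Regression).** For a response $Y$ and a fitted function $\hat\mu$ with values in $[0,B]$, take $s=|Y-\hat\mu(x)|$. By Jensen's inequality and (2), the interval $\hat\mu(x_0)\pm\rho_k$ contains $\mathbb E[Y\mid x_0]$ with probability at least $1-k/(N+1)$.

### 3.2 Coverage guarantee with $W_p^p$

Call a measurable function $s_i$ of the $i$-th tuple an *admissible score* if
$$W_p^p(\widehat P_{\star,i},\widehat P_{\theta,i})\le s_i\le B.$$
The plug-in distance is one example. For a regularized example, let $\mathrm{OT}^p_\epsilon(P,Q)$ be the minimum of $\int\|c-c'\|^p\,d\pi+\epsilon D_{\rm KL}(\pi\|P\otimes Q)$ over couplings $\pi$. The Sinkhorn divergence is
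$$\mathrm{SD}^p_\epsilon(P,Q):=\mathrm{OT}^p_\epsilon(P,Q)-\tfrac12\mathrm{OT}^p_\epsilon(P,P)-\tfrac12\mathrm{OT}^p_\epsilon(Q,Q).$$

**Lemma 3.1 (Upward bias; after Anonymous, 2026).** *Under Assumption 2.3, every admissible score satisfies Assumption 2.2. In particular, this holds for*
$$s_i:=\min\Big\{B,\ \mathrm{SD}^p_\epsilon(\widehat P_{\star,i},\widehat P_{\theta,i})+\frac\epsilon2\log(SM)\Big\}.\tag{3}$$

**Theorem 3.2 (Finite-sample coverage for $W_p^p$).** *Let $\tau\in(0,1)$ and $k=\lfloor\tau(N+1)\rfloor$. Under Assumption 2.3, for all $S,M\ge1$ and every admissible score,*
$$\mathbb P\big(P_\star(\cdot\mid x_0)\in\mathcal U_\theta(x_0;\rho_k)\big)\ge1-\tau.$$

**Remark 3.3 (Unbounded scores).** The condition $s_i\le B$ in Assumption 2.2 can be replaced by $\mathbb E[s_i^2\mid x_i]\le\sigma^2$. The bound (2) then holds for the radius
$$\frac{s_{[1]}+\dots+s_{[k]}}{k+1}+\frac{\sigma}{\sqrt{k+1}}.$$
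For the plug-in score, a known uniform bound on the conditional moments of order $2p$ is enough. The corresponding extension of DRDFL assumes transport-entropy inequalities, which force sub-Gaussian tails.

Appendix B proves these three statements.

### 3.3 Optimality of the radius

For a law $\nu$ on $[0,B]$, the mean of its upper $\tau$-tail is (Rockafellar & Uryasev, 2000)
$$\mathrm{CVaR}_\tau(\nu)=\min_{t\in[0,B]}\big\{t+\tau^{-1}\mathbb E_\nu(s-t)_+\big\}.$$

A competing radius $\hat\rho$ may use all calibration data, the test feature, and extra randomness. Call it *valid* if it has coverage $1-\tau$ in every model satisfying Assumption 2.3. We compare radii on the following model $\mathcal M_\nu$. The feature is uniform on $[0,1]$, and $P_\theta=\delta_0$. All $S$ outcomes equal $s^{1/p}e_1$, where $e_1$ is a unit vector and $s\sim\nu$ is independent of the feature. The plug-in score in this model is $s$.

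**Theorem 3.3 (Optimality).** *Let $k=\lfloor\tau(N+1)\rfloor$.*

*(a) If the scores are i.i.d. with law $\nu$ on $[0,B]$, then $\rho_k\to\mathrm{CVaR}_\tau(\nu)$ almost surely, and for every $N$,*
$$\mathbb E\rho_k\le\mathrm{CVaR}_\tau(\nu)+\frac{B}{\tau(N+1)}.$$

*(b) Under $\mathcal M_\nu$, every valid radius satisfies*
$$\mathbb P\big(\hat\rho<\mathrm{CVaR}_q(\nu)\big)\le\tau/q\qquad\text{for all }q\in(\tau,1].$$
*Hence, if valid radii converge in probability to a constant as $N\to\infty$, that constant is at least $\mathrm{CVaR}_\tau(\nu)$.*

*(c) Let $1/(N+1)\le\tau\le1/(2e)$. Under $\mathcal M_{\delta_0}$, where the CVaR is zero, every valid radius is at least $B/(2e\tau(N+1))$ with probability at least $1/2$.*

The proof is in Appendix C. The lower bounds apply when $S=1$ or when outcomes may be dependent. They do not apply to procedures that assume $S\ge2$ independent outcomes.

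## 4 DISTRIBUTIONALLY ROBUST DECISIONS

Let $f(x,z,c)$ be a task loss that is Lipschitz in the outcome $c$. Write $R_\star(x,z)$ and $R_\theta(x,z)$ for its expectations under the true and predicted laws.

**Theorem 4.1 (Decision guarantees).** *Work in the setting of Theorem 3.2.*

*(a) With probability at least $1-\tau$, simultaneously for all decisions $z$,*
$$R_\star(x_0,z)\le\sup_{Q\in\mathcal U_\theta(x_0;\rho_k)}\mathbb E_Qf(x_0,z,c).$$

*(b) Let $p=1$. Fix a decision rule $z(\cdot)$ before calibration, and let $\lambda(x)>0$ be a Lipschitz constant of $f(x,z(x),\cdot)$. Let $\rho'_k$ be the radius (1) for the scores*
$$s_i':=\frac1{\lambda(x_i)}\int f(x_i,z(x_i),c)\,d(\widehat P_{\star,i}-\widehat P_{\theta,i})(c).$$
*Then $\rho'_k\le\rho_k$, and with probability at least $1-\tau$,*
$$R_\star(x_0,z(x_0))\le R_\theta(x_0,z(x_0))+\lambda(x_0)\rho'_k.$$

The proof is in Appendix B. Part (b) certifies a frozen decision rule without solving any transport problem.

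**Remark 4.1 (End-to-end training).** Where the scores are differentiable in $\theta$ and $s_{[k]}>s_{[k+1]}$, we have $\nabla_\theta\rho_k=(k+1)^{-1}\sum_{j\le k}\nabla_\theta s_{[j]}$. This can replace the quantile derivative in DRDFL.

## 5 COMPARISON WITH BASELINES

All comparisons in this section are analytic. We take $k=\lfloor\tau(N+1)\rfloor\ge1$.

**Uncorrected quantile.** Let $s$ equal $B>0$ with probability $\tau/2$ and $0$ otherwise, independently of $x$, and let $L=B\tau/2$. The usual conformal radius $s_{[k]}$ equals $0$ with probability tending to one. Its coverage therefore tends to zero.

**Markov radii.** Fix a nonnegative, nondecreasing, convex function $\varphi$ with $\varphi(B)>0$, and put $Z:=\varphi(B)+\sum_{i=1}^N\varphi(s_i)$. Jensen's inequality and symmetry give
$$\mathbb E[\varphi(L(x_0))/Z]\le\mathbb E[\varphi(s_0)/Z]\le1/(N+1).$$
By Markov's inequality, $\rho^\varphi:=\sup\{\ell:k\varphi(\ell)\le Z\}$ has miscoverage at most $k/(N+1)$. For $\varphi=(\cdot-t)_+$, this radius is the statistic used for CVaR control by Yeh et al. (2025). The argument requires $\varphi$ to be fixed in advance.

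**Proposition 5.1 (Samplewise dominance).** *On every sample, $\rho_k\le\rho_{k-1}\le\inf_\varphi\rho^\varphi$. The first inequality is strict unless $s_{[k]}=B$.*

*Proof.* We have $\rho_k=(k\rho_{k-1}+s_{[k]})/(k+1)$ and $s_{[k]}\le\rho_{k-1}$, with equality only if $s_{[k]}=B$. Convexity and nonnegativity give $k\varphi(\rho_{k-1})\le Z$. ∎

**Concentration-corrected quantile.** Suppose that the outcomes and particles are conditionally independent, so that DRDFL applies. Take $p=1$, the scores (3), and the common diameter bound $D$. For a parameter $\eta<\tau$, the DRDFL radius is at least
$$s_{[k]}+D\sqrt{\tfrac12\log(1/\eta)\,(1/S+1/M)}.$$
Ours is at most $s_{[k]}+D/(k+1)+\Delta$, where $\Delta$ is the average excess of the $k$ largest scores over $s_{[k]}$.

The coverage experiment of DRDFL has $N=280$, $S=50$ and $M=100$. At $\tau=0.1$, its correction exceeds $0.185D$, while $D/(k+1)<0.035D$. Our radius is then smaller whenever $\Delta\le0.15D$. The corrected quantile can be smaller when $S$ is very large and the true distances vary widely across contexts.

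## 6 CONCLUSION

Upward bias alone is enough to calibrate an ambiguity set. Averaging the largest scores with their upper bound covers the unobserved distance at the usual conformal level, without any concentration assumption within a context.

The guarantee is marginal and uses independence across data points. The optimality of the limit concerns radii that converge to a constant. We leave open the best expected radius among procedures that remain random in the limit, as those of Barber (2020) do.

## A PROOF OF THE SHARP MARGINAL COVERAGE GUARANTEE

Write $T_k$ for the sum of the $k$ smallest of $y_1,\dots,y_N$. Throughout this appendix,
$$1\le k\le N,\qquad\Theta:=\frac{T_k}{k+1},\qquad r:=N+1-k.$$

**Proposition A.1.** *Let $(m_i,y_i)$, $i=0,\dots,N$, be i.i.d. copies of a pair $(m,y)$, where $y\ge0$ is integrable and $\mathbb E[y\mid m]=m$. Then $\mathbb P(\Theta>m_0)\le k/(N+1)$.*

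We call $\{\Theta>m_0\}$ the *failure event*.

### A.1 Two lemmas

**Lemma A.1 (Moment bound).** *If $y_1,\dots,y_N\ge0$ are i.i.d. with mean $\mu$, then*
$$\mathbb E\,\Theta^r\le\frac{k}{N+1}\,\mu^r\qquad\text{and}\qquad\mathbb P(\Theta>\mu)\le\frac k{N+1}.$$

*Proof.* Draw $I_1,\dots,I_r$ uniformly without replacement from $\{1,\dots,N\}$, independently of the $y_i$. Before each draw at least $k$ indices remain, so the average of the remaining values is at least $T_k/k$. Conditioning successively gives
$$\mathbb E[y_{I_1}\cdots y_{I_r}\mid y_1,\dots,y_N]\ge(T_k/k)^r.$$
By independence, the left-hand side has expectation $\mu^r$. Hence $\mathbb E\Theta^r\le(k/(k+1))^r\mu^r$. The first claim follows from $(1+1/k)^r\ge1+r/k=(N+1)/k$. The second is Markov's inequality if $\mu>0$, and is trivial if $\mu=0$. ∎

**Lemma A.2 (Two-point inequality).** *Let $0\le u<v$, let $a,b\ge0$ with $a+b=1$, and let $\mu=au+bv$. For every integer $r\ge1$,*
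$$u^r-a\mu^r+\frac{bv\,(v^r-\mu^r)}{r(v-u)}\ge0.$$

*Proof.* By continuity and homogeneity, we may take $u=1$ and $v=1+t$ with $t>0$. The left-hand side becomes the polynomial
$$H(t)=1-a(1+bt)^r+b(1+t)\int_b^1(1+wt)^{r-1}\,dw.$$
Put $h_j:=(1+b+\dots+b^j)/(j+1)$, so that $\int_b^1w^j\,dw=ah_j$. The constant term of $H$ is $b+ab\ge b$. By Pascal's rule, the coefficient of $t^j$ for $j\ge1$ is
$$ab\left[\binom{r-1}{j}\big(h_j-b^{j-1}\big)+\binom{r-1}{j-1}\big(h_{j-1}-b^{j-1}\big)\right].$$
For $j=1$ this equals $-a^2b(r-1)/2$. For $j=2$ it equals
$$ab\left[\frac{(r-1)(r-2)a^2}{6}+\frac{(r-1)a}{2}\right]\ge\frac{a^4b(r-1)^2}{6}.$$
For $j\ge3$ it is nonnegative, because $h_{j-1}\ge b^{j-1}$ and, by the AM–GM inequality, $h_j\ge b^{j/2}\ge b^{j-1}$. With $X:=a^2(r-1)t$, we obtain $H(t)\ge b\,(1-X/2+X^2/6)\ge0$. ∎

### A.2 Proof of Proposition A.1

**Step 1: reduction to finite support.** Choose increasing sequences of finite $\sigma$-fields $\mathcal F_n\subseteq\mathcal G_n$ that generate $\sigma(m)$ and $\sigma(m,y)$, respectively. The pair $(\mathbb E[y\mid\mathcal F_n],\mathbb E[y\mid\mathcal G_n])$ takes finitely many values and satisfies the hypothesis. By martingale convergence, it tends to $(m,y)$ almost surely. The failure event is a strict inequality between continuous functions, so Fatou's lemma transfers the bound to the limit.

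We may therefore assume that $m$ and $y$ take values in a finite set $E\subset[0,\infty)$. We use induction on $|E|$, simultaneously for all $k$ and $N$. If $y$ is constant, failure is impossible. Otherwise, let $y_-<y_+$ be the smallest and largest values of $y$. Since $m\in[y_-,y_+]$, we may assume that these are the smallest and largest points of $E$. Call the other points of $E$ *interior*.

**Step 2: a least favorable law.** Fix the law $\nu$ of $y$, with mean $\mu>0$, and put $G(t):=\mathbb P(\Theta>t)$. If $m$ has law $F$, the failure probability is $V=\int G\,dF$.

Let $\Phi_F(t):=\int(t-m)_+\,dF(m)$. By Strassen's theorem (Strassen, 1965), a pair with marginals $F,\nu$ and $\mathbb E[y\mid m]=m$ exists if and only if $F$ has mean $\mu$ and $\Phi_F\le\Phi_\nu$ on $\mathbb R$. For a law $F$ on $E$ with mean $\mu$, the two functions agree outside $(y_-,y_+)$ and are affine between consecutive points of $E$. The possible laws of $m$ thus form the polytope
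$$\mathcal K=\{F\text{ a law on }E\text{ with mean }\mu:\ \Phi_F(c)\le\Phi_\nu(c)\text{ for all interior }c\}.$$
The function $G$ depends only on $\nu$, so $V$ is linear in $F$. It suffices to treat an extreme point $F$ of $\mathcal K$ that maximizes $V$. Let $(m,y)$ be a corresponding pair.

**Step 3: an active constraint splits the problem.** Suppose that $\Phi_F(c)=\Phi_\nu(c)$ at an interior point $c$. Then Jensen's inequality $\mathbb E[(c-y)_+\mid m]\ge(c-m)_+$ is an equality almost surely. Consequently $m\le c$ implies $y\le c$, and $m>c$ implies $y\ge c$.

Call an index $i$ *low* if $m_i\le c$, and *high* otherwise. Conditionally on being low, $(m_i,y_i)$ satisfies the hypothesis of the proposition on a set smaller than $E$. The same holds for $(m_i-c,y_i-c)$ conditionally on being high. Condition on the set of low indices in $\{0,\dots,N\}$, and let $n$ be its size. The pairs remain independent, and are identically distributed within each group.

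- *Index $0$ is low.* If $n>k$, then $T_k$ is at most the sum of the $k$ smallest of the $n-1$ low calibration values. By induction, failure has probability at most $k/n$. For every $n$, it therefore has probability at most $\min\{1,k/n\}$.

- *Index $0$ is high and $n\ge k$.* Then $T_k\le kc\le(k+1)m_0$, so failure is impossible.

- *Index $0$ is high and $n<k$.* Put $j:=k-n$. Let $T'_j$ be the sum of the $j$ smallest values of $y_i-c$ among the $N-n$ high calibration indices. Since $T_k\le kc+T'_j$, failure implies
$$T'_j>(k+1)m_0-kc\ge(j+1)(m_0-c).$$
By induction, this has probability at most $(k-n)/(N+1-n)$.

Given only $n$, index $0$ is low with probability $n/(N+1)$. The failure probability given $n$ is therefore at most
$$\frac{\min\{n,k\}+(k-n)_+}{N+1}=\frac k{N+1}.$$

**Step 4: otherwise there are at most two atoms.** Suppose from now on that every interior constraint is strict. Then every sufficiently small perturbation of $F$ that remains a law on $E$ with mean $\mu$ lies in $\mathcal K$. Any three points carry a nonzero signed measure with zero mass and zero mean. If $F$ had three atoms, we could both add and subtract a small multiple of such a measure, contradicting extremality. So $F$ has at most two atoms.

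If $F=\delta_\mu$, Lemma A.1 finishes the proof. Otherwise,
$$F=a\delta_u+b\delta_v,\qquad u<v,\quad a,b>0,\quad\mu=au+bv.$$
Define $\alpha:=\mathbb P(u<\Theta\le v)$ and $\beta:=\mathbb P(\Theta>v)$, so that $V=a\alpha+\beta$.

If $\beta=0$, failure almost surely requires $m_0=u$. Condition on the set of indices with $m_i=u$, and let $n$ be its size. If this set contains $0$, Lemma A.1 applied to its other members bounds the failure probability by $\min\{1,k/n\}$, as in the first case of Step 3. Given only $n$, the set contains $0$ with probability $n/(N+1)$. Hence $V\le k/(N+1)$.

**Step 5: a first-order condition.** It remains to treat $\beta>0$. Since $\Theta\le ky_+/(k+1)$, we have $y_+-v>v/k$ and $G(y_+)=0$. Move a small amount of mass from $v$ to $u$ and $y_+$, preserving the mean. This perturbation is feasible by Step 4, so it cannot increase $V$. Therefore
$$\beta\ge(\alpha+\beta)\,\frac{y_+-v}{y_+-u},$$
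which rearranges to
$$\beta\ge\frac{\alpha\,(y_+-v)}{v-u}\ge\frac{\alpha v}{k(v-u)}.\tag{4}$$

**Conclusion.** Suppose that $V>k/(N+1)=k/(k+r)$. We show that
$$\alpha u^r+\beta v^r\ge V\mu^r.\tag{5}$$
The left-hand side is at most $\mathbb E\Theta^r$, so (5) contradicts Lemma A.1.

If $\alpha\le V$, then $\beta=V-a\alpha\ge bV$. By convexity,
$$\alpha u^r+\beta v^r\ge a\alpha u^r+\beta v^r=Vu^r+\beta(v^r-u^r)\ge V(au^r+bv^r)\ge V\mu^r.$$

If $\alpha>V$, then $1\ge\alpha+\beta=V+b\alpha>(1+b)V$. Since $V>k/(k+r)$, this gives $b<r/k$. Hence (4) yields $\beta\ge\alpha bv/(r(v-u))$, and
$$\begin{aligned}\alpha u^r+\beta v^r-V\mu^r&=\alpha(u^r-a\mu^r)+\beta(v^r-\mu^r)\\&\ge\alpha\left[u^r-a\mu^r+\frac{bv(v^r-\mu^r)}{r(v-u)}\right]\ge0\end{aligned}$$
by Lemma A.2. This proves (5) and completes the induction. ∎

### A.3 Proof of Theorem 3.1

The case $k=0$ is immediate from $L\le B$, so let $k\ge1$.

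**Validity.** Put $y_i:=B-s_i$ and $m_i:=\mathbb E[y_i\mid x_i]$. Then $\mathbb E[y_i\mid m_i]=m_i$, $\rho_k=B-\Theta$, and $m_0\le B-L(x_0)$. Thus $L(x_0)>\rho_k$ implies $\Theta>m_0$, and Proposition A.1 gives (2).

**Sharpness.** Let $y$ be uniform on $\{(k+2)^{-j}:1\le j\le J\}$, and let $L(x)=x=s=B-y$. As $J\to\infty$, the values $y_0,\dots,y_N$ are distinct with probability tending to one. Given that they are distinct, $y_0$ is among the $k$ smallest with probability $k/(N+1)$. In that case the $k$-th smallest calibration value is at least $(k+2)y_0$. Hence $\Theta>y_0$, that is, $L(x_0)>\rho_k$. ∎

## B PROOFS OF THE WASSERSTEIN AND DECISION GUARANTEES

### B.1 Proof of Lemma 3.1 and Theorem 3.2

Choose an optimal coupling $\hat\pi_i$ of the two empirical measures. It can be chosen measurably, as the first optimal vertex of the $S\times M$ transport polytope. The conditional mean of $\hat\pi_i$ given $x_i$ is a coupling of $P_\star(\cdot\mid x_i)$ and $P_\theta(\cdot\mid x_i)$. This uses only the conditional law of each individual sample. Consequently,
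$$L(x_i)\le\mathbb E\big[W_p^p(\widehat P_{\star,i},\widehat P_{\theta,i})\mid x_i\big]\le\mathbb E[s_i\mid x_i].$$

It remains to check that (3) is admissible. Diagonal couplings bound the two self-transport terms by $\epsilon\log S$ and $\epsilon\log M$. For the empirical measures, we thus have
$$W_p^p\le\mathrm{OT}^p_\epsilon\le\mathrm{SD}^p_\epsilon+\frac\epsilon2\log(SM),$$
and also $W_p^p\le B$. This proves the lemma. Theorem 3.2 follows from Theorem 3.1 because $k/(N+1)\le\tau$. ∎

### B.2 Explanation of Remark 3.3

For every $B>0$, we have $(s-B)_+\le s^2/(4B)$. The clipped score $\min\{s,B\}$ therefore satisfies Assumption 2.2 for the target $L-\sigma^2/(4B)$. By Theorem 3.1, the bound (2) holds for $L$ with the radius
$$\frac{s_{[1]}+\dots+s_{[k]}}{k+1}+\frac B{k+1}+\frac{\sigma^2}{4B}.$$
Taking $B=\sigma\sqrt{k+1}/2$ gives the stated formula.

The coupling argument of Appendix B.1 does not use bounded support. Moreover, the plug-in score is at most the average of $\|c-\tilde c\|^p$ over all pairs of an outcome $c$ and a particle $\tilde c$. Its conditional second moment is thus controlled by the conditional moments of order $2p$. ∎

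### B.3 Proof of Theorem 4.1

Part (a) holds on the coverage event of Theorem 3.2.

For (b), the Lipschitz property gives $|s'_i|\le W_1(\widehat P_{\star,i},\widehat P_{\theta,i})\le s_i\le B$. Since (1) is nondecreasing in each score, $\rho'_k\le\rho_k$. Moreover,
$$\mathbb E[s'_i\mid x_i]=\frac{R_\star(x_i,z(x_i))-R_\theta(x_i,z(x_i))}{\lambda(x_i)}.$$
Apply Theorem 3.1 with this quantity as the target. ∎

## C PROOF OF THE OPTIMALITY OF THE RADIUS

**Part (a).** For $t\in[0,B]$, we have $\sum_{j\le k}s_{[j]}\le kt+\sum_{i=1}^N(s_i-t)_+$. Hence
$$\mathbb E\rho_k\le t+\frac{N}{k+1}\,\mathbb E(s-t)_++\frac{B-t}{k+1}.$$
Use $k+1>\tau(N+1)$ and take $t$ to be a minimizer in the formula for $\mathrm{CVaR}_\tau(\nu)$. This proves the expectation bound.

For the limit, $N^{-1}\sum_{j\le k}s_{[j]}$ is the integral of the empirical quantile function over $[1-k/N,1]$. By the Glivenko–Cantelli theorem and boundedness, that function converges in $L^1$ to the quantile function of $\nu$, almost surely. Since $k/N\to\tau$, the claim follows.

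**Part (b).** We hide a label in the feature, following a device of Vovk et al. (2005) and Barber (2020). Write $\nu=q\nu_++(1-q)\nu_-$, where $\nu_+$ is the normalized upper $q$-tail of $\nu$. Its mean is $\mathrm{CVaR}_q(\nu)$.

Divide $[0,1]$ into $J$ equal cells, and mark each cell independently with probability $q$. Modify $\mathcal M_\nu$ by drawing $s$ from $\nu_+$ in marked cells and from $\nu_-$ elsewhere. Every fixed marking gives a model satisfying Assumption 2.3. In a marked cell,
$$W_p^p(P_\star(\cdot\mid x),\delta_0)=\mathbb E[s\mid x]=\mathrm{CVaR}_q(\nu).$$

Let $A$ be the event that the $N+1$ features lie in distinct cells. Given such features, and averaging over markings, the calibration scores are i.i.d. with law $\nu$ and independent of the mark of the test cell. Averaging the validity of $\hat\rho$ over markings gives
$$\tau\ge q\,\mathbb P_{\mathcal M_\nu}\big(A\cap\{\hat\rho<\mathrm{CVaR}_q(\nu)\}\big).$$
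Letting $J\to\infty$ proves the inequality.

If $\hat\rho$ converges in probability to a constant, then $\tau/q<1$ forces that constant to be at least $\mathrm{CVaR}_q(\nu)$. Finally, let $q\downarrow\tau$ and use the continuity of $q\mapsto\mathrm{CVaR}_q(\nu)$.

**Part (c).** Let $\nu$ put mass $1/(N+1)$ at $B$ and the rest at $0$, and take $q=2e\tau$. Then $\mathrm{CVaR}_q(\nu)=B/(2e\tau(N+1))$. All calibration scores vanish with probability $(N/(N+1))^N\ge1/e$. Conditionally on this event, the inputs of $\hat\rho$ have the same law as under $\mathcal M_{\delta_0}$. Part (b) gives
$$\frac1e\,\mathbb P_{\mathcal M_{\delta_0}}\left(\hat\rho<\frac{B}{2e\tau(N+1)}\right)\le\frac\tau q=\frac1{2e},$$
which is the claim. ∎
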